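# Which Manifolds Have a Dual Geometry?

Claude

*Autonomous unpublished manuscript*

**Abstract** Coifman and Gavish proposed to organize the Laplacian eigenfunctions of a manifold into an affinity graph, by correlating them on small folders. On a flat torus this recovers the lattice of frequencies. They asked how this "dual geometry" is related to the manifold in general, and singled out the surface of genus two. We show that when the geodesic flow has positive topological entropy, as it does for every metric on that surface, the graph has unbounded degree in every eigenbasis. In fact, localization to folders is unbounded for every $\ell_p$ entropy with $0<p<2$, at an explicit rate. For $p<1$ we show that boundedness forces all geodesics to be almost periodic and the fundamental group to be virtually abelian, and that among aspherical manifolds it characterizes the flat ones. Finally, a closed manifold is flat if and only if, in some eigenbasis, the absolutely summable eigenfunction expansions form an algebra.

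**Key words:** Dual geometry, Partition-based correlation, Laplacian eigenfunctions, $\ell_p$ entropy, Geodesic flow, Flat manifolds, Wiener algebra

## 1 Introduction

> Given a Graph G = (V, E), define, if possible, an analogous geometry on its eigenvectors. - A. Cloninger and S. Steinerberger [6]

Fourier analysis on the torus uses two geometries at once, one on points and one on frequencies. They are compatible: when a character is multiplied by a smooth bump, its energy moves only to a few neighboring frequencies. For this reason a sparse Fourier series can be cut into local pieces that are again sparse.

In [7, §4], Coifman and Gavish observed that the second geometry can be recovered without knowing the dual group. One correlates two eigenfunctions on each folder of a partition and adds the absolute values. This affinity makes sense on any manifold, and they asked how the resulting *dual geometry* reflects the properties of the manifold. As a case where no analytical approach was known, they named the connected sum of two tori. Related affinities were explored numerically by Cloninger and Steinerberger [6], who expected on grounds of quantum chaos that a generic domain has no such structure, and by Saito [20]. The absence of a multidimensional frequency label also drives the cost of the fast eigenfunction transform of [3].

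Three lines of rigorous work bear on the question. Zelditch [24] related averages of off-diagonal matrix elements to the spectral measures of the geodesic flow. Such averages see only Liouville measure, whose dynamics is not understood for a general metric of genus two. Toth and Zelditch [22] and Lerman and Shirokova [18] proved flatness theorems in which complete integrability is a hypothesis.

The closest work is that of Greilhuber and Speciel [16], which extends a theorem of Schildkraut and Speciel [21]. They proved that a manifold is flat if every product of two basis eigenfunctions is an *exact* combination of a bounded number of basis eigenfunctions. They also showed, by conjugating with the wave group, that an exactly sparse multiplier is a trigonometric polynomial along geodesics. When all eigenfunctions are such multipliers, they deduced that the metric is analytic and that orbit closures are tori. We use the same conjugation. Their argument, however, rests on the vanishing of a determinant, while an affinity graph is at best approximately sparse, even on the circle.

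We treat three questions, for smooth metrics and arbitrary eigenbases. (1) When does the affinity graph have bounded degree, or satisfy some weaker $\ell_p$ substitute? (2) When do the affinities decay fast, as they do on $\mathbb Z^d$? (3) When do the eigenfunctions obey an approximate addition law, in the sense that their products are nearly sparse?

### 1.1 Outline

The notion of dual geometry is left informal in [7]. In §2 we define an *$\ell_p$ dual geometry* for $0<p<2$, using the affinity and the $\ell_p$ entropy of that paper. For $p=1$ the definition says that the affinity graph has bounded degree. In §3 we see that flat manifolds and strictly convex surfaces of revolution have such a geometry for every $p$.

In §4 we construct wave packets that follow a prescribed geodesic with an error that is small in $\ell_p$. They carry information from the affinity graph to every single geodesic, including those that Liouville measure does not see.

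For (1), we prove in §5 that positive topological entropy rules out an $\ell_p$ dual geometry for all $p<2$ (Theorem 1). For (2), we prove in §6 that an $\ell_p$ dual geometry with $p<1$ forces the fundamental group to be virtually $\mathbb Z^b$, where $b$ is at most the dimension and equals it only for flat manifolds (Theorem 2). For (3), we prove in §7 that sparse approximation of a typical product misses the energy that lies where the curvature is nonzero (Theorem 3). This contains the flatness theorem of [16] quoted above.

### 1.2 An example

Take a closed surface, a fine smooth partition of unity that separates its points, and the affinity graph on its first $N$ eigenfunctions. For a flat torus with its basis of characters, the degrees stay bounded as $N$ grows. A fixed number of nearest neighbors describes localization to folders to any fixed accuracy.

Now let the surface have genus two. Whatever its shape, and however the basis is chosen within eigenspaces, Theorem 1 produces a vertex of degree at least $c\sqrt{\log N}$. It also shows that $c\log N$ neighbors are needed to reach a certain fixed accuracy.

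A torus of revolution in $\mathbb R^3$ has an integrable geodesic flow, and Theorem 1 does not apply to it. Nevertheless, by Theorem 2, its affinities are not uniformly $p$-summable for any $p<1$. The round sphere passes both tests, but by Theorem 3 it has no approximate addition law in any basis of spherical harmonics.

## 2 The affinity graph of an eigenbasis

Throughout, $M$ is a closed connected smooth Riemannian manifold of dimension $d\geq2$. We identify vectors with covectors. The volume of $M$ and the Liouville measure $dv$ on the unit sphere bundle $SM$ are normalized to have mass one. Geodesics have unit speed, $\gamma_v$ is the geodesic with initial velocity $v$, and $g_t$ is the geodesic flow.

Let $H=\sqrt{-\Delta}$. An *eigenbasis* is a complex orthonormal basis $\{\varphi_j\}_{j\geq1}$ with $H\varphi_j=\lambda_j\varphi_j$ and $\lambda_j$ nondecreasing. Let $\Pi_\lambda$ be the orthogonal projection onto $E_\lambda=\mathrm{Span}\{\varphi_j:\lambda_j\leq\lambda\}$. By Weyl's law, $\dim E_\lambda=O(\lambda^d)$. The $\ell_p$ entropy of $f$ is
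$$e_p(f)=\sum_j|\langle f,\varphi_j\rangle|^p .$$
It is preserved by $e^{itH}$.

We will often use the following standard estimate. If $0<p<2$ and $|c_1|\geq|c_2|\geq\dots$ satisfy $\sum|c_m|^p\leq S$, then
$$|c_m|\leq(S/m)^{1/p},\qquad\sum_{m>s}|c_m|^2\leq S^{2/p}s^{1-2/p}.\tag{1}$$

**Definition 1.** A *system of windows* is a smooth map $\Psi=(\psi_1,\dots,\psi_n):M\to\mathbb R^n$. It *resolves the scale* $\delta$ if $\Psi(x)\neq\Psi(y)$ whenever $\mathrm{dist}(x,y)\geq\delta$. It *separates points* if it is injective. Following [7, Definition 2], the *affinity* of two eigenfunctions is
$$\rho(\varphi_i,\varphi_j)=\sum_{k=1}^n\Big|\int_M\varphi_i\overline{\varphi_j}\,\psi_k\Big| .$$

For instance, a smooth partition of unity whose supports have diameter less than $\delta$ resolves the scale $\delta$. It represents a single level of a partition tree.

Write $A_k=\Pi_\lambda\psi_k\Pi_\lambda$. We regard it as a matrix on $E_\lambda$, with entries $A_k(i,j)=\langle\psi_k\varphi_j,\varphi_i\rangle$.

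**Definition 2.** For $0<p<2$, let $K_p(\lambda)$ be the least constant such that
$$e_p(A_kf)\leq K_p(\lambda)\,e_p(f)\qquad\text{for all }f\in E_\lambda\text{ and all }k .$$
The eigenbasis has an *$\ell_p$ dual geometry*, relative to $\Psi$, if $\sup_\lambda K_p(\lambda)<\infty$.

Remarks:

1. For $p\leq1$ it suffices to test on $f=\varphi_i$. Hence
$$K_p(\lambda)\leq\max_{\lambda_i\leq\lambda}\sum_{\lambda_j\leq\lambda}\rho(\varphi_i,\varphi_j)^p\leq nK_p(\lambda).$$
In particular, $K_1$ is comparable to the largest weighted degree of the affinity graph.
2. The condition becomes weaker as $p$ grows. For $p\leq1$ this follows from the first remark, and for $p\geq1$ by interpolation with $p=2$, where the condition always holds.
3. Suppose that the eigenfunctions can be labeled by distinct points of a lattice, so that $\rho$ decays faster than every power of the distance between labels. Then there is an $\ell_p$ dual geometry for every $p$.

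## 3 Example: Manifolds that have a dual geometry

**Flat manifolds.** By Bieberbach's theorem, a flat $M$ is the quotient of a flat torus by a finite group $G$ of isometries. This group permutes the lines spanned by the characters. The span of each orbit contains at most one invariant function, up to scalars, and after normalization these functions form an eigenbasis of $M$. Each of them involves at most $|G|$ characters, and no character is used twice. So $\varphi_i\varphi_j$ has at most $|G|^2$ nonzero coefficients, each of modulus at most $|G|$, and
$$\sup_{i,j}e_p(\varphi_i\varphi_j)<\infty\qquad\text{for every }p>0.\tag{2}$$
Smooth functions have rapidly decreasing coefficients. Expanding the windows and using (2), we obtain an $\ell_p$ dual geometry for every $p$ and every $\Psi$.

**The round sphere.** On $S^2$, take the three coordinates as windows. The product of a coordinate and a standard spherical harmonic $Y_\ell^m$ is a combination of at most four such harmonics. Hence $K_p\leq4$ for $p\leq1$.

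**Surfaces of revolution.** On a sphere of revolution with positive curvature, Colin de Verdière [9] constructed two commuting self-adjoint pseudodifferential operators $I_1,I_2$ of order one. Their joint eigenfunctions form an eigenbasis, and their joint eigenvalues are distinct points of a translate of $\mathbb Z^2$. All iterated commutators of a window with $I_1$ and $I_2$ have order zero, so they are bounded. Thus Remark 3 applies.

## 4 Wave packets in $\ell_p$

A coherent state that travels along a geodesic $\gamma$ is, at time $t$, an approximate eigenvector of $\psi_k$ with eigenvalue $\psi_k(\gamma(t))$. The error is small in $L_2$, but passing to $e_p$ may cost a large power of $\lambda$. We avoid this loss by iterating: either the vector is good in $e_p$, or we replace it by its own error and try again.

**Lemma 1.** *Fix $\Psi$ and $0<p\leq2$. There are $c_0,\lambda_0>0$ with the following property. For every eigenbasis, every $\lambda\geq\lambda_0$ and every geodesic $\gamma$, there is $w\in E_\lambda$ with $e_p(w)=1$ and*
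$$e_p\Big(\big(A_k-\psi_k(\gamma(t))\big)e^{-itH}w\Big)\leq\lambda^{-p/16}\qquad\text{for all }k\text{ and }|t|\leq c_0\log\lambda.\tag{3}$$

*Proof.* Put $h=2/\lambda$. We use the semiclassical calculus for the classes $S_\delta$, $\delta<1/2$, of symbols whose derivatives of order $r$ are $O(h^{-\delta r})$; see [25] and [13, §3]. All estimates below are uniform in $\gamma$, $k$ and $t$.

Choose $\eta,\eta_1\in C_c^\infty((1/2,2))$ with $\eta_1=1$ near $1$ and $\eta=1$ near the support of $\eta_1$. Let
$$P(t)=e^{itH}\eta(hH)\,\psi_k\,\eta(hH)e^{-itH}.$$
Egorov's theorem for logarithmic times ([2, §5], [13, Proposition 3.9]) gives $c_0>0$ such that, for $|t|\leq c_0\log\lambda$, the operator $P(t)$ is pseudodifferential with symbol bounded in $S_{1/8}$. Up to $O(h^{1/2})$ in norm, it is the quantization of $\eta(|\xi|)^2\psi_k(\gamma_{\xi/|\xi|}(t))$, which is also bounded in $S_{1/8}$.

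For $r=0,1,\dots$, let $Q_r$ quantize a cutoff in $S_{1/4}$ that equals one within distance $(2r+1)h^{1/4}$ of $\gamma'(0)$ and vanishes beyond distance $(2r+2)h^{1/4}$. Let $\mathscr B$ be the family of operators
$$B=e^{itH}A_ke^{-itH}-\psi_k(\gamma(t)),\qquad 1\leq k\leq n,\quad |t|\leq c_0\log\lambda .$$
They preserve $E_\lambda$.

Both $(1-\eta_1(hH))Q_r$ and $(1-\eta(hH))\psi_k\eta_1(hH)$ are $O(h^\infty)$, and $\Pi_\lambda\eta(hH)=\eta(hH)$. Hence $BQ_r=(P(t)-\psi_k(\gamma(t)))Q_r+O(h^\infty)$. On the support of the cutoff, the principal symbol of $P(t)$ differs from $\psi_k(\gamma(t))$ by $O(h^{1/4}h^{-1/8})$. Therefore
$$\|BQ_r\|\leq C_rh^{1/8},\qquad(1-Q_{r+1})BQ_r=O(h^\infty).$$

Project a Gaussian coherent state centered at $\gamma'(0)$ onto $E_\lambda$, and normalize it in $L_2$. The resulting vector $u$ satisfies $Q_0u=u+O(h^\infty)$. By induction,
$$\|B_m\cdots B_1u\|_{L_2}\leq C_m\lambda^{-m/8}\qquad\text{for all }B_1,\dots,B_m\in\mathscr B .$$
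Fix $m>16d/p$. Since $e_p(f)\leq\dim E_\lambda\cdot\|f\|_{L_2}^p$ on $E_\lambda$, for large $\lambda$ we get
$$e_p(B_m\cdots B_1u)<\lambda^{-mp/16}.\tag{4}$$

Suppose that no $w$ satisfies (3). Then every nonzero $f\in E_\lambda$ admits some $B\in\mathscr B$ with $e_p(Bf)>\lambda^{-p/16}e_p(f)$. Apply this $m$ times, starting from $u$. As $e_p(u)\geq1$, the result contradicts (4). □

## 5 Bounded $\ell_p$ entropy implies zero topological entropy

### 5.1 An obstruction theorem

**Theorem 1.** *Suppose that the geodesic flow of $M$ has positive topological entropy. There is $\delta>0$, depending only on $M$, with the following property. Let $\Psi$ resolve the scale $\delta$ and let $0<p<2$. Then there are $c,\varepsilon_0,\lambda_0>0$ such that, for every eigenbasis and every $\lambda\geq\lambda_0$:*

1. *There is no $\ell_p$ dual geometry, and more precisely*
$$K_p(\lambda)\geq c\,(\log\lambda)^{1-p/2}.$$
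2. *There is no sparse approximation: if $S_1,\dots,S_n$ are matrices on $E_\lambda$ with $\|S_k-A_k\|_{L_2\to L_2}\leq\varepsilon_0$ for all $k$, then some row of some $S_k$ has at least $c\log\lambda$ nonzero entries.*

*Proof.* Fix $\tau>0$ smaller than the injectivity radius. The map $v\mapsto(\gamma_v(0),\gamma_v(\tau))$ is continuous and injective on $SM$, so it can be used to metrize $SM$. The entropy of $g_\tau$ is positive, and it can be computed from separated sets with a lower limit in place of an upper limit [23, Chapter 7]. Hence there are $\beta,\delta>0$ such that, for every large integer $T$, there is a family $\mathscr G_T$ of at least $e^{\beta T}$ geodesics with this property: any two are at distance at least $\delta$ at some time $\tau t$, where $t\in[T/4,3T/4]$ is an integer. This defines $\delta$.

Fix $\chi\in C_c^\infty((0,1))$ with $0\leq\chi\leq1$ and $\chi=1$ on $[1/4,3/4]$, and write $\chi_T(t)=\chi(t/T)$. For a sequence $b$ on $\{0,\dots,T-1\}$ define
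$$\|b\|^2=\frac1T\sum_t|b(t)|^2,\qquad\hat b(\theta)=\frac1T\sum_t\chi_T(t)b(t)e^{-it\theta},\qquad[b]_p=\frac T{2\pi}\int_0^{2\pi}|\hat b|^p .$$
By Poisson summation, $|\hat 1(\theta)|\leq C_r(1+T|\theta|)^{-r}$ for $|\theta|\leq\pi$ and every $r$. Thus
$$[e^{i\omega t}]_p=[1]_p\leq C_p\qquad\text{for all real }\omega .$$
Given a geodesic $\gamma$, put $a_k(t)=\psi_k(\gamma(\tau t))$. The proof rests on two inequalities.

*First key inequality.* If $T=\lfloor c_0\tau^{-1}\log\lambda\rfloor$ and $\lambda$ is large, then for every geodesic and every $k$,
$$[a_k]_p\leq2C_pK_p(\lambda)+1.\tag{5}$$

*Second key inequality.* There are $\varepsilon,c_1>0$ such that, for every large $T$, some $\gamma\in\mathscr G_T$ satisfies
$$\max_k[b_k]_p\geq c_1T^{1-p/2}\qquad\text{whenever }\max_k\|a_k-b_k\|\leq\varepsilon.\tag{6}$$

Part 1 follows at once, by taking $b_k=a_k$.

For part 2, take the geodesic given by (6) for $p=1$, and the vector $w=\sum w_j\varphi_j$ given by Lemma 1 for $p=2$. Suppose that all rows of the $S_k$ have at most $s$ nonzero entries. When $w_l\neq0$, set
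$$b_{k,l}(t)=\sum_jS_k(l,j)\frac{w_j}{w_l}\,e^{i\tau t(\lambda_l-\lambda_j)} .$$
For large $\lambda$, the vector $(S_k-a_k(t))e^{-i\tau tH}w$ has norm at most $2\varepsilon_0$. Its $l$-th coordinate has modulus $|w_l|\,|b_{k,l}(t)-a_k(t)|$. Choose $l$ at random with probability $|w_l|^2$. Then
$$\mathbb E\,\|a_k-b_{k,l}\|^2\leq4\varepsilon_0^2,\qquad\mathbb E\sum_j\Big|S_k(l,j)\frac{w_j}{w_l}\Big|^2\leq\|S_k\|^2 .$$
By Markov's inequality, for some $l$ each of these $2n$ quantities is at most $3n$ times the stated bound. Choose $\varepsilon_0$ with $12n\varepsilon_0^2\leq\varepsilon^2$, so that (6) applies to the $b_{k,l}$. By Cauchy–Schwarz, the coefficients of $b_{k,l}$ have absolute sum $O(\sqrt s)$, so $[b_{k,l}]_1=O(\sqrt s)$. Now (6) gives $s\geq cT$.

We turn to (5), which is a transference argument in the manner of de Leeuw [11] and Coifman and Weiss [8]. Take $w$ from Lemma 1. Let $V(\theta)$ and $W(\theta)$ be the vectors in $E_\lambda$ with coordinates
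$$V_j(\theta)=w_j\,\hat a_k(\theta+\tau\lambda_j),\qquad W_j(\theta)=w_j\,\hat1(\theta+\tau\lambda_j).$$
Then
$$V(\theta)-A_kW(\theta)=\frac1T\sum_t\chi_T(t)e^{-it\theta}\big(a_k(t)-A_k\big)e^{-i\tau tH}w .$$
An average is bounded in modulus by its largest term. Applying this to each coordinate and using (3), we see that the right side has $\ell_p$ entropy at most $T\lambda^{-p/16}$. Since $|x+y|^p\leq2|x|^p+2|y|^p$,
$$e_p(V(\theta))\leq2K_p(\lambda)\,e_p(W(\theta))+2T\lambda^{-p/16}.$$
Integration over $\theta$ removes the shifts $\tau\lambda_j$. As $\sum|w_j|^p=1$, it gives
$$[a_k]_p\leq2K_p(\lambda)[1]_p+2T^2\lambda^{-p/16},$$
which implies (5).

To prove (6), we count geodesics. By compactness there is $r>0$ such that $\mathrm{dist}(x,y)\geq\delta$ implies $\max_k|\psi_k(x)-\psi_k(y)|>2r$. We will choose small constants $\varepsilon$, $\alpha$ and $c_1$, in this order. Suppose that every $\gamma\in\mathscr G_T$ admits sequences $b_k$ with $\|a_k-b_k\|\leq\varepsilon$ and $[b_k]_p<c_1T^{1-p/2}$ for all $k$.

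By averaging, there is $\theta_k\in[0,2\pi/T]$ with
$$\sum_{m=0}^{T-1}|\hat b_k(\theta_k+2\pi m/T)|^p\leq[b_k]_p .$$
The numbers $\hat b_k(\theta_k+2\pi m/T)$ are the coefficients of $\chi_Tb_k$ in the orthonormal basis $\{e^{it(\theta_k+2\pi m/T)}\}_m$. Keep the $s=\lceil\alpha T\rceil$ largest. By (1), the squared error is at most $c_1^{2/p}\alpha^{1-2/p}$, which is at most $\varepsilon^2$ for small $c_1$.

The truncated sum has norm at most $\|\psi_k\|_\infty+1$. Round $\theta_k$ to one of $C/\varepsilon$ values, and round the coefficient vector to an $\varepsilon$-net of the corresponding ball in $\mathbb C^s$. Each rounding costs at most $\varepsilon$. Hence $\chi_Ta_k$ lies within $4\varepsilon$ of a sequence $\nu_k$ taken from a fixed list of at most
$$\binom Ts(C/\varepsilon)^{2s+1}$$
sequences.

The inequality $|\chi_Ta_k-\nu_k|>r$ holds at no more than $(4\varepsilon/r)^2T$ times. For each $k$, record $\nu_k$, this exceptional set of times, and the values of $\chi_Ta_k$ on it to within $r$. Two geodesics with the same record have sequences $\chi_Ta_k$ that differ by at most $2r$ everywhere. So the record determines $\gamma\in\mathscr G_T$.

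For small $\varepsilon$, there are at most $e^{\beta T/3}$ choices for the exceptional sets and the values on them. Given $\varepsilon$, for small $\alpha$ and large $T$ there are at most $e^{\beta T/3}$ choices for $(\nu_1,\dots,\nu_n)$. This contradicts $\#\mathscr G_T\geq e^{\beta T}$. □

### 5.2 Where the obstruction applies

By Dinaburg's theorem [12], every metric has positive topological entropy when $\pi_1(M)$ has exponential growth. By a theorem of Contreras [10], the same holds for a $C^2$-open and dense set of smooth metrics on any $M$. We obtain:

**Corollary 1.** *The conclusions of Theorem 1 hold for every metric on a surface of genus at least two. They also hold for a $C^2$-open and dense set of smooth metrics on every closed manifold of dimension at least two.*

Theorem 1 concerns the worst case. In negative curvature, the degeneration reaches every vertex: if $\Psi$ separates points and $p<2$, then $\max_ke_p(\psi_k\varphi_l)\to\infty$ as $l\to\infty$. This is a short consequence of known results.

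Indeed, suppose that the entropies stay bounded along a subsequence with semiclassical measure $m$. By Egorov's theorem, as in [24], the measures $\sum_j|\langle\psi_k\varphi_l,\varphi_j\rangle|^2\delta_{\lambda_j-\lambda_l}$ converge to the spectral measure of $\psi_k$ in $L_2(m)$. By (1), the limit is purely atomic. The translates of the $\psi_k$ under the flow separate the points of $SM$. So the flow has pure point spectrum, and hence zero entropy, with respect to $m$. This contradicts Anantharaman's theorem [1] that semiclassical measures in negative curvature have positive entropy.

## 6 Fast decay of affinities implies rigidity

### 6.1 Manifolds all of whose geodesics are recurrent

Call a unit vector $v$ *recurrent* if $g_{t_r}v\to v$ for some sequence $t_r\to+\infty$. The calibrated geodesics in the next proof come from weak KAM theory [14]. Its last step is the argument by which Burago and Ivanov [5] proved the Hopf conjecture.

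**Lemma 2.** *Let $N$ be a closed connected Riemannian $d$-manifold with $\pi_1(N)=\mathbb Z^b$, in which every unit vector is recurrent. Then $b\leq d$. If $b=d$, then $N$ is flat.*

*Proof.* Assume $b\geq1$, and let $\mathbb Z^b$ act on the universal cover $\tilde N$. For a linear functional $c$ on $\mathbb R^b$, put
$$\|c\|=\sup\big\{c(z)/\mathrm{dist}(x,zx):x\in\tilde N,\ z\in\mathbb Z^b\setminus\{0\}\big\}.$$
This is finite, as one sees by representing $c$ by a closed one-form, and it is a norm.

For $\|c\|=1$, let $\mathscr U_c$ be the set of $1$-Lipschitz functions $u$ on $\tilde N$ with $u(zx)=u(x)+c(z)$. It is nonempty, since it contains $\inf_z\big(c(z)+\mathrm{dist}(zx_0,\cdot)\big)$. For $u\in\mathscr U_c$ and $t\geq0$, define the *deficit*
$$D(v,t)=t-u(\gamma_v(t))+u(\gamma_v(0))\geq0 .$$
It descends to a continuous function on $SN\times[0,\infty)$, and $D(v,t+s)=D(v,t)+D(g_tv,s)$.

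*Step 1: every $x\in\tilde N$ starts a geodesic of bounded deficit.* Let $L>1$. Choose $y$ and $z\neq0$ with $c(z)\geq(1-1/L)\,\mathrm{dist}(y,zy)$. Join $y$ to $zy$ by a minimizing segment, and concatenate its translates by powers of $z$ into a unit speed path $\sigma$. The mean of $u(\sigma(t+L))-u(\sigma(t))$ over a period is at least $L-1$. So there are points $y',y''$ with $\mathrm{dist}(y',y'')\leq L$ and $u(y'')-u(y')\geq L-1$.

After a translation, $\mathrm{dist}(x,y')\leq\mathrm{diam}\,N$. A minimizing segment from $x$ to $y''$ then has length at least $L-1-\mathrm{diam}\,N$ and deficit at most $2\,\mathrm{diam}\,N+1$. Letting $L\to\infty$ along a subsequence, we obtain a unit vector $v$ at $x$ with $\sup_tD(v,t)<\infty$.

*Step 2: the deficit vanishes.* As $D(v,\cdot)$ is bounded and nondecreasing, $D(g_tv,s)\to0$ when $t\to\infty$. By recurrence,
$$D(g_av,s)=\lim_rD(g_{a+t_r}v,s)=0\qquad\text{for all }a\in\mathbb R,\ s\geq0 .$$
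In other words,
$$u(\gamma_v(t))=u(x)+t\qquad\text{for all }t\in\mathbb R.\tag{7}$$
Whenever (7) holds, for small $s>0$ we have
$$u(x)+s-\mathrm{dist}(\gamma_v(s),\cdot)\leq u\leq u(x)-s+\mathrm{dist}(\gamma_v(-s),\cdot).$$
Both bounds are smooth near $x$, and at $x$ they have value $u(x)$ and gradient $v$. So $u$ is differentiable at $x$, with $\nabla u(x)=v$.

Two members of $\mathscr U_c$ differ by a bounded function, so the same $v$ has bounded deficit for all of them. Hence $V(x,c)=\nabla u(x)$ does not depend on the choice of $u\in\mathscr U_c$.

*Step 3: the bound on $b$.* The map $V$ is continuous. Indeed, let $(x_r,c_r)\to(x,c)$. By Arzelà–Ascoli we may assume that suitably normalized $u_r\in\mathscr U_{c_r}$ converge to some $u\in\mathscr U_c$, and that $V(x_r,c_r)\to v$. Then (7) passes to the limit, so $v=V(x,c)$.

Also $V(x,-c)=-V(x,c)$. Thus $V(x,\cdot)$ is an odd continuous map from a $(b-1)$-sphere to a $(d-1)$-sphere. By the Borsuk–Ulam theorem, $b\leq d$, and the map is onto when $b=d$.

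*Step 4: flatness.* Let $b=d$. By Birkhoff's theorem, almost every $v\in SN$ has a rotation vector $\alpha(v)\in\mathbb R^d$, such that $c(\alpha(v))$ is the time average of $du(\gamma_v')$ for all $\|c\|=1$ and $u\in\mathscr U_c$. By Step 3, $v$ has the form $V(x,c)$. So (7) gives $\sup_{\|c\|=1}c(\alpha(v))\geq1$.

John's ellipsoid theorem [17] provides finitely many functionals $c_i$ of norm one and weights $\kappa_i>0$ with
$$\sum_i\kappa_i=d,\qquad\sum_i\kappa_i\,c_i(\alpha)^2\geq\sup_{\|c\|=1}c(\alpha)^2\quad\text{for all }\alpha\in\mathbb R^d .$$
Choose $u_i\in\mathscr U_{c_i}$. Time averaging is an orthogonal projection in $L_2(SN)$, and $|\nabla u_i|=1$. Hence
$$1\leq\sum_i\kappa_i\int_{SN}c_i(\alpha(v))^2\,dv\leq\sum_i\kappa_i\int_{SN}du_i(v)^2\,dv=\sum_i\frac{\kappa_i}d=1 .$$

Equality forces each continuous function $v\mapsto du_i(v)$ to be invariant under the flow. Thus $u_i(\exp_x\xi)=u_i(x)+du_i(\xi)$ for all $x$ and $\xi$, so $u_i$ is smooth and $du_i$ is parallel. The $c_i$ span the space of functionals. So $N$ carries $d$ linearly independent parallel one-forms, and it is flat. □

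### 6.2 A rigidity theorem

Recall that $M$ is *aspherical* if its universal cover is contractible.

**Theorem 2.** *Let $\Psi$ separate points, let $0<p<1$, and suppose that $K=\sup_\lambda K_p(\lambda)$ is finite for some eigenbasis. Then:*

1. *Almost periodicity: for every geodesic $\gamma$ and every $k$, there are real frequencies $\omega_m$ and coefficients $c_m$ with*
$$\psi_k(\gamma(t))=\sum_mc_me^{i\omega_mt}\quad\text{for all }t\in\mathbb R,\qquad\sum_m|c_m|^p\leq3K .$$
2. *Topology: $\pi_1(M)$ has a subgroup of finite index isomorphic to $\mathbb Z^b$, with $b\leq d$.*
3. *Rigidity: $b=d$ if and only if $M$ is flat.*

*Consequently, an aspherical manifold has an eigenbasis with an $\ell_p$ dual geometry relative to $\Psi$ if and only if it is flat.*

*Proof.* For part 1, take $w$ from Lemma 1 and let $T=c_0\log\lambda$. When $w_l\neq0$, put
$$b_l(t)=\sum_jA_k(l,j)\frac{w_j}{w_l}\,e^{it(\lambda_l-\lambda_j)} .$$
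Choose $l$ at random with probability $|w_l|^p$. By the definition of $K$ and by (3),
$$\mathbb E\sum_j\Big|A_k(l,j)\frac{w_j}{w_l}\Big|^p\leq K,\qquad\mathbb E\int_{-T}^T|\psi_k(\gamma(t))-b_l(t)|^p\,dt\leq2T\lambda^{-p/16}.$$
For some $l$, both quantities are at most three times these bounds. Letting $\lambda\to\infty$, we obtain exponential sums with $\sum|c_m|^p\leq3K$ that are uniformly bounded and converge to $\psi_k\circ\gamma$ locally in $L_1$.

Order the terms of each sum by decreasing modulus. By (1), the $m$-th coefficient is at most $(3K/m)^{1/p}$, and this bound is summable because $p<1$. Pass to a subsequence along which each coefficient converges and each frequency converges in $[-\infty,\infty]$. The terms whose frequency escapes tend to zero as distributions. The remaining terms give the required series.

For part 2, identify $M$ with $\Psi(M)\subset\mathbb C^n$. A compact manifold is a retract of some open neighborhood $U$, however it is topologically embedded. Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighborhood $M_{2\varepsilon}$ of $M$ lies in $U$. For $c=(c_1,\dots,c_s)\in(\mathbb C^n)^s$ and $\theta\in\mathbb T^s=(\mathbb R/2\pi\mathbb Z)^s$, write
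$$P_c(\theta)=\sum_mc_me^{i\theta_m},\qquad|c|=\sum_m|c_m| .$$
By part 1 and (1), there are $s$ and $C$ such that every geodesic stays, for all time, within $\varepsilon$ of a curve $P_c(t\omega)$ with $|c|\leq C$. The closure of $\mathbb R\omega$ is a subtorus $G\subset\mathbb T^s$ with $P_c(G)\subset M_\varepsilon$.

Let $\mathscr K$ be the set of all pairs $(c,G)$, where $|c|\leq C$ and $G$ is a subtorus with $P_c(G)\subset M_\varepsilon$. With the Hausdorff metric on subtori, $\mathscr K$ is compact. If $G'$ is close enough to $G$, then $G'\subset G$, because $\mathbb T^s/G$ has no small subgroups. So
$$\{(c',G')\in\mathscr K:|c'-c|<\varepsilon,\ G'\subset G\}$$
is a neighborhood of $(c,G)$. Taking a finite subcover, we obtain a finite set $\mathscr K_0\subset\mathscr K$ with the following property. For every geodesic $\gamma$ there are $(c,G)\in\mathscr K_0$ and $\omega$ such that $\mathbb R\omega\subset G$ and $|\gamma(t)-P_c(t\omega)|\leq2\varepsilon$ for all $t$.

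Every nontrivial element of $\pi_1(M,x_0)$ is represented by a geodesic loop $\gamma:[0,L]\to M$. Let $\sigma$ be the segment from $x_0$ to $P_c(0)$, and let $\sigma'$ be the segment from $P_c(L\omega)$ to $x_0$. Let $\ell$ be the path $t\mapsto t\omega$ on $[0,L]$, and let $\ell'$ be a shortest path in $G$ from $L\omega$ to $0$. The linear homotopy shows that, in $\pi_1(U,x_0)$,
$$[\gamma]=\big[\sigma\cdot P_c(\ell\cdot\ell')\cdot\sigma^{-1}\big]\cdot\big[\sigma\cdot P_c(\ell')^{-1}\cdot\sigma'\big].$$
The first factor lies in the image of $\pi_1(G)$, an abelian subgroup that depends only on $(c,G)$. The second is a loop of uniformly bounded length in the compact set $M_{2\varepsilon}$. By Arzelà–Ascoli, it lies in one of finitely many classes of $\pi_1(U,x_0)$.

Applying the retraction, we find that $\pi_1(M)$ is a finite union of cosets of abelian subgroups. By Neumann's lemma [19], one of these subgroups has finite index. As $\pi_1(M)$ is finitely generated, $M$ has a finite regular cover $N$ with $\pi_1(N)=\mathbb Z^b$ for some $b$.

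We check that Lemma 2 applies to $N$. By part 1, $\Psi\circ\gamma$ is almost periodic in the sense of Bohr. Since $\Psi$ is injective, there are $t_r\to+\infty$ with $\gamma(\cdot+t_r)\to\gamma$ uniformly. A geodesic is determined continuously by two nearby points on it, so every vector of $SM$ is recurrent.

Now let $v\in SN$, and let $Y$ be the set of limit points of $g_tv$ as $t\to+\infty$. By recurrence in $SM$, the set $Y$ contains $zv$ for some deck transformation $z$. Being closed and invariant, it contains the limit set $zY$ of $zv$. Hence it contains $z^jv$ for all $j\geq1$. Since $z$ has finite order, $v\in Y$.

Lemma 2 now gives $b\leq d$, and flatness when $b=d$. If $M$ is aspherical, and in particular if it is flat, then $N$ is homotopy equivalent to $\mathbb T^b$, which forces $b=d$. This proves part 3. Together with §3, it also proves the last assertion. □

## 7 An approximate addition law implies flatness

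### 7.1 Problem statement: Approximating a product of eigenfunctions by a few terms

So far the windows were fixed. On the torus much more is true: multiplication by any character, however oscillatory, permutes the characters. We now ask for an approximate form of this addition law, with no assumption on the topology of $M$. The answer resembles the theorem of Beurling and Helson [4], in which bounded Wiener norms force a phase to be linear.

Let $\sigma_k(f)$ be the $L_2$ distance from $f$ to the set of combinations of $k$ basis eigenfunctions. Let $\Omega\subset M$ be the open set where the curvature tensor $R$ is nonzero. We will use the local Weyl law [25]: if $\mathrm{Op}(q)$ is a pseudodifferential operator of order zero with principal symbol $q\in C^\infty(SM)$, then the Cesàro means of $\langle\mathrm{Op}(q)\varphi_i,\varphi_i\rangle$ tend to $\int q\,dv$. In particular, for each $j$, the mean of $\|\varphi_i\varphi_j\|_{L_2}^2$ over $i$ tends to one.

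### 7.2 A flatness theorem

**Theorem 3.**

1. *For every eigenbasis and every $k$,*
$$\liminf_{J\to\infty}\frac1J\sum_{j\leq J}\ \liminf_{I\to\infty}\frac1I\sum_{i\leq I}\sigma_k(\varphi_i\varphi_j)^2\ \geq\ \mathrm{vol}(\Omega).$$
2. *The following are equivalent:*

   (a) *$M$ is flat.*

   (b) *For some eigenbasis and some $0<p<2$, $\ \sup_{i,j}e_p(\varphi_i\varphi_j)<\infty$.*

   (c) *For some eigenbasis, the space $\{f\in L_2:e_1(f)<\infty\}$ is closed under multiplication.*

*Proof.* Fix $L>0$ with $2L$ smaller than the injectivity radius. Define a maximal function on $SM$ by
$$\mathscr Mf(v)=\sup_{\omega\in\mathbb R}\Big|\frac1L\int_0^Lf(\gamma_v(t))e^{-i\omega t}\,dt\Big| .$$
In this section, norms of functions are $L_2$ norms. The map $\mathscr M$ is sublinear, and $\|\mathscr Mf\|\leq\|f\|$. We need two estimates.

*First key estimate.* For $f\in C^\infty(M)$,
$$\limsup_{I\to\infty}\frac1I\sum_{i\leq I}\max_l|\langle f\varphi_i,\varphi_l\rangle|^2\leq\|\mathscr Mf\|^2.\tag{8}$$

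*Second key estimate.* For real $\psi\in C_c^\infty(\Omega)$,
$$\lim_{J\to\infty}\frac1J\sum_{j\leq J}\|\mathscr M(\psi\varphi_j)\|^2=0.\tag{9}$$

Assume these for the moment, and take $0\leq\psi\leq1$. Let $f=\varphi_i\varphi_j$ and let $g$ be its best $k$-term approximation, so that $\|g\|\leq\|f\|$. Then
$$\sigma_k(f)^2\geq\int\psi|f-g|^2\geq\int\psi|f|^2-2\sqrt k\,\|f\|\max_l|\langle\psi f,\varphi_l\rangle| .$$
By Cauchy–Schwarz, the local Weyl law and (8), the lower limit of the mean over $i$ is at least
$$\int\psi|\varphi_j|^2-2\sqrt k\,\|\mathscr M(\psi\varphi_j)\| .$$
By (9), the mean of this expression over $j$ tends to $\int\psi$. Letting $\psi$ increase to $\mathbf 1_\Omega$ proves part 1.

In part 2, (a) implies (c) by (2). If (c) holds, multiplication is separately continuous for the norm $e_1$, by the closed graph theorem. It is then jointly bounded, which gives (b) with $p=1$. If (b) holds, then $\sup_{i,j}\sigma_k(\varphi_i\varphi_j)\to0$ as $k\to\infty$, by (1). Part 1 now shows that the open set $\Omega$ is empty.

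To prove (8), let
$$F_\omega=\frac1L\int_0^Le^{-i\omega t}\,e^{itH}fe^{-itH}\,dt .$$
For $\omega=\lambda_l-\lambda_i$ we have $\langle F_\omega\varphi_i,\varphi_l\rangle=\langle f\varphi_i,\varphi_l\rangle$. So the maximum in (8) is at most $\sup_\omega\|F_\omega\varphi_i\|^2$.

By Egorov's theorem, $F_\omega$ is pseudodifferential of order zero, and its principal symbol is bounded in modulus by the continuous function $\mathscr Mf$. Let $q>(\mathscr Mf)^2$ be smooth, and take $\mathrm{Op}(q)$ self-adjoint. Then $\mathrm{Op}(q)-F_\omega^*F_\omega$ is nonnegative up to a compact operator, so
$$\|F_\omega\varphi_i\|^2\leq\langle\mathrm{Op}(q)\varphi_i,\varphi_i\rangle+o(1)\qquad(i\to\infty).$$
This is uniform in $\omega$, because the family $\{F_\omega\}$ is precompact in operator norm. Indeed, it is continuous in $\omega$, and $\|F_\omega\|=O(1/|\omega|)$ by an integration by parts, since $[H,f]$ is bounded. Average over $i$, and let $q$ decrease to $(\mathscr Mf)^2$.

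To prove (9), consider the closed set
$$\mathscr Z=\{(x,\xi)\in SM:R(\xi,v)v=0\text{ for all }v\in T_xM\}.$$
Over each point of $\Omega$, it lies in a proper linear subspace. So for every $\varepsilon>0$ there is a smooth real $q$ on $SM$, equal to one near $\mathscr Z$, with $\int\psi^2q^2\,dv\leq\varepsilon$. Put
$$f_j=\psi\varphi_j-\mathrm{Op}(\psi q)\varphi_j .$$
At the scale $h=1/\lambda_j$, every semiclassical measure of this sequence is carried by $SM\setminus\mathscr Z$. Proposition 1 below gives $\|\mathscr Mf_j\|\to0$. Moreover,
$$\|\mathscr M(\psi\varphi_j)\|\leq\|\mathscr Mf_j\|+\|\mathrm{Op}(\psi q)\varphi_j\| .$$
By the local Weyl law, the upper limit of the means in (9) is at most $\varepsilon$. □

### 7.3 Curvature destroys linear phases

A bounded sequence $f_r$ in $L_2$ has *semiclassical measure* $m$, at scales $h_r\to0$, if $\langle\mathrm{Op}_{h_r}(a)f_r,f_r\rangle\to\int a\,dm$ for all $a\in C_c^\infty(T^*M)$. We also require that $\|f_r\|^2$ tend to the mass of $m$, as it does in the application above.

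We use three standard facts [15, 25]. The measure of a tensor product is the product measure. Composition with a diffeomorphism pulls the measure back, up to a positive density. If two sequences have mutually singular measures, then the product of one with the conjugate of the other tends to zero weakly.

We also need an elementary lemma.

**Lemma 3.** *Let $\mu,\mu'$ be finite Borel measures on Euclidean spaces, and let $P(x,y)$ be a real polynomial. Up to a $\mu\otimes\mu'$-null set, the zero set of $P$ is covered by countably many Borel rectangles contained in it.*

*Proof.* Write $P(x,y)=\langle a(x),b(y)\rangle$, with polynomial maps $a,b$ into some $\mathbb R^q$. A finite measure on $\mathbb R^q$ is a countable sum of pieces, each of which is carried by a linear subspace and gives no mass to its proper subspaces. To see this, remove in turn the mass carried by subspaces of dimension $0,1,2,\dots$

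Decompose $a_*\mu$ and $b_*\mu'$ in this way, and consider two pieces with subspaces $E$ and $E'$. If $E\perp E'$, then $P$ vanishes on $a^{-1}(E)\times b^{-1}(E')$. Otherwise, for almost every $e\in E$, the subspace $E'\cap e^\perp$ is proper in $E'$, and hence null. So the product of the two pieces gives no mass to orthogonal pairs. □

**Proposition 1.** *If $f_r\in C^\infty(M)$ has a semiclassical measure $m$ carried by $SM\setminus\mathscr Z$, then $\|\mathscr Mf_r\|\to0$.*

*Proof.* *Step 1: removing the supremum.* The map $(v,s)\mapsto(\gamma_v(0),\gamma_v(s))$ identifies $D=SM\times(0,L)$ with an open subset of $M\times M$. The flow $\Theta_t(v,s)=(g_tv,s)$ preserves $dv\,ds$. Let $F_r=\overline{f_r}\otimes f_r$. Expanding the square, as in van der Corput's inequality, gives
$$L^2\|\mathscr Mf_r\|^2\leq2\int_D\Big|\int_0^{L-s}F_r\circ\Theta_t\,dt\Big|\,dv\,ds .$$
The region $s<\varepsilon$ contributes $O(\varepsilon)$. It remains to treat the region $s\geq\varepsilon$, where $dv\,ds$ is comparable to the volume of $M\times M$. There we are free to change $f_r$ by a sequence that tends to zero in $L_1$.

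We use this freedom to discard the part of $m$ whose projection to $M$ is singular. Write the projection as $\mu_{ac}+\mu_{sing}$. Choose smooth $0\leq\kappa_l\leq1$ tending to $0$ in $L_2(\mathrm{vol}+\mu_{ac})$ and to $1$ in $L_2(\mu_{sing})$. Replace $f_r$ by $(1-\kappa_{l(r)})f_r$, where $l(r)\to\infty$ slowly enough. The new sequence has semiclassical measure $\lim_l(1-\kappa_l)^2m$. So we may assume that
$$m=\int_Mm_x\,dx ,$$
where each $m_x$ is a finite measure on the unit sphere at $x$ and gives no mass to $\mathscr Z$.

Let $\kappa(s)\geq0$ be continuous, zero near $0$, and equal to one for $s\geq\varepsilon$. By Cauchy–Schwarz, it suffices to show that the following quantity tends to zero:
$$\int_D\kappa\,\Big|\int_0^{L-s}F_r\circ\Theta_t\,dt\Big|^2dv\,ds=\int_{-L}^L\int_D\kappa(s)\,(L-s-|\tau|)_+\,(F_r\circ\Theta_\tau)\,\overline{F_r}\;dv\,ds\,d\tau .$$
By dominated convergence, it is enough that $F_r$ and $F_r\circ\Theta_\tau$ have mutually singular semiclassical measures for almost every $\tau$. Both measures have absolutely continuous projections to $D$. So it is enough that their fiber measures over $(v,s)$ are mutually singular for almost every $(v,s,\tau)$.

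*Step 2: a common part must consist of atoms.* Fix $(v,s,\tau)$ such that the times
$$t_1=0,\qquad t_2=s,\qquad t_3=\tau,\qquad t_4=s+\tau$$
are distinct. Let $\gamma=\gamma_v$ and $x_a=\gamma(t_a)$. For a vector $\xi_a$ at $x_a$, let $\zeta_a$ be its component normal to $\gamma$. Let $\mu_a$ be the image of $m_{x_a}$ under $\xi_a\mapsto\zeta_a$.

We are comparing the distribution of $(-\xi_1,\xi_2)$ under $m_{x_1}\otimes m_{x_2}$ with the pullback of that of $(-\xi_3,\xi_4)$ under $m_{x_3}\otimes m_{x_4}$. The differential of $\Theta_\tau$ preserves the two components along $\gamma$. It sends $(J(t_1),J(t_2))$ to $(J(t_3),J(t_4))$ for every normal Jacobi field $J$. Thus corresponding pairs of unit covectors satisfy $|\zeta_3|=|\zeta_1|$, $|\zeta_4|=|\zeta_2|$ and
$$\langle\zeta_2,J(t_2)\rangle-\langle\zeta_1,J(t_1)\rangle=\langle\zeta_4,J(t_4)\rangle-\langle\zeta_3,J(t_3)\rangle\quad\text{for all normal Jacobi fields }J.\tag{10}$$

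No two of the four points are conjugate, so (10) defines a linear isomorphism $\Lambda:(\zeta_1,\zeta_2)\mapsto(\zeta_3,\zeta_4)$. Testing on the fields with $J(t_4)=0$ shows that $\zeta_3=A\zeta_1+B\zeta_2$, with $A$ and $B$ invertible.

Suppose that the fiber measures are not mutually singular. Their common part gives a nonzero measure $\nu$ on quadruples $(\zeta_a)$ satisfying the relations above. Its marginals on the two pairs are absolutely continuous with respect to $\mu_1\otimes\mu_2$ and $\mu_3\otimes\mu_4$.

By Lemma 3, $\nu$-almost every pair $(\zeta_1,\zeta_2)$ lies in one of countably many rectangles $X\times Y$ on which $|A\zeta_1+B\zeta_2|^2=|\zeta_1|^2$. Taking a mixed difference on such a rectangle gives
$$\langle A(\zeta_1-\zeta_1'),\,B(\zeta_2-\zeta_2')\rangle=0\qquad(\zeta_1,\zeta_1'\in X,\ \ \zeta_2,\zeta_2'\in Y).$$
Two orthogonal vectors with sum zero both vanish. So on $X\times Y$ the value of $\zeta_3$ determines $(\zeta_1,\zeta_2)$, and hence $\zeta_4$. In other words, $\Lambda(X\times Y)$ is a graph over $\zeta_3$. By Fubini's theorem, at $\mu_3\otimes\mu_4$-almost every point of such a graph, $\zeta_4$ is an atom of $\mu_4$.

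Thus $\zeta_4$ is an atom for $\nu$-almost every quadruple. The relations are unchanged when we exchange the two pairs, or exchange the members within both pairs, so the same holds for every $\zeta_a$. The map $\xi_a\mapsto\zeta_a$ is at most two-to-one on the unit sphere. We conclude that (10) is satisfied by the normal components of some atoms of $m_{x_1},\dots,m_{x_4}$.

*Step 3: atoms almost never satisfy (10).* By the Lusin–Novikov theorem, the atoms of the measures $m_x$ can be listed as the values of countably many Borel vector fields $\xi^l$, each defined on a Borel subset of $M$. As $\xi^l(x)\notin\mathscr Z$, the polynomial $v\mapsto R(\xi^l(x),v)v$ is nonzero for almost every $v$. By the invariance of Liouville measure, almost every geodesic $\gamma$ therefore satisfies
$$R\big(\xi^l(\gamma(t)),\gamma'(t)\big)\gamma'(t)\neq0\quad\text{for all }l\text{ and almost all }t\text{ where it is defined}.\tag{11}$$

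Fix such a geodesic and four indices $l_1,\dots,l_4$. Let $\zeta_a(t)$ be the normal component of $\xi^{l_a}(\gamma(t))$. Let $E$ be the set of $(t,s,\tau)\in\mathbb R\times(0,L)\times(-L,L)$ for which the vectors $\zeta_a(t_a)$ satisfy (10) at the times
$$(t_1,t_2,t_3,t_4)=(t,\ t+s,\ t+\tau,\ t+s+\tau).$$
By Step 2, Fubini's theorem and the invariance of Liouville measure, the proposition follows if $E$ is null. Suppose that it is not.

For fixed $(t,s)$, equation (10) has a unique solution $(\zeta_3,\zeta_4)$, which depends smoothly on $\tau$. So on each such slice of $E$, the field $\zeta_4$ agrees with a smooth normal field. Among the countable unions of measurable sets on which $\zeta_4$ agrees with a smooth normal field, there is one that is maximal up to null sets. By Fubini's theorem, it contains $t_4$ for almost every point of $E$. The same argument applies to the other three fields. After shrinking $E$ to a subset of positive measure, we may therefore replace all four by smooth normal fields, without changing the values $\zeta_a(t_a)$ on $E$.

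All derivatives of a smooth function vanish at almost every point of its zero set. Apply $\partial_s\partial_\tau$ to (10). Only the term evaluated at $t_4$ survives. So, on a set of times of positive measure where $\zeta_4$ has its original values, the Jacobi equation gives
$$0=\langle\zeta_4,J\rangle''=\big\langle\zeta_4''-R(\zeta_4,\gamma')\gamma',\,J\big\rangle+2\langle\zeta_4',J'\rangle\qquad\text{for all normal Jacobi fields }J .$$
At a given time, $J$ and $J'$ are arbitrary normal vectors. Hence $\zeta_4'=0$ and $\zeta_4''=R(\zeta_4,\gamma')\gamma'$ on this set. The first equation implies that $\zeta_4''=0$ almost everywhere on the set. So $R(\zeta_4,\gamma')\gamma'=0$ on a set of positive measure. Since $R(\gamma',\gamma')=0$, this contradicts (11). □

## 8 Conclusion

The affinity of Coifman and Gavish can be computed on any manifold, but it behaves like the geometry of a dual group only on special ones. We found three levels of restriction:

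1. An $\ell_p$ dual geometry for any $p<2$, at a single sufficiently fine scale, requires zero topological entropy. The connected sum of two tori has none, for any metric and any eigenbasis (§5).
2. An $\ell_p$ dual geometry with $p<1$, for windows that separate points, requires almost periodic geodesics and a virtually abelian fundamental group. On an aspherical manifold it exists exactly when the metric is flat (§6).
3. Products of eigenfunctions have uniformly bounded $\ell_p$ entropy, for some $p<2$ and some eigenbasis, exactly when the manifold is flat (§7).

Several questions are not settled here. We have not determined which metrics on the torus have an $\ell_p$ dual geometry for $1\leq p<2$. We have not classified the simply connected manifolds that have one for $p<1$; by §3, they include an infinite-dimensional family of spheres. Finally, the logarithm in Theorem 1 comes from the time for which a wave packet can be followed, and we do not claim that it is the true rate of growth.
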